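# Multispeed Stack Automata: ε-Optimality in Every Oblivious Environment, With Θ(1/ε) States for a Fixed Number of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The STAR automaton of Economides and Kehagias is ε-optimal in every stationary environment. We construct fixed structure automata with $r$ actions that are ε-optimal in every *oblivious* environment, where the penalty probabilities vary arbitrarily in time but do not react to the automaton. On every sufficiently long interval, the expected average penalty is within ε of that of the best action for that interval. One construction has $O(r^3\log^2 r/\epsilon)$ states and needs intervals of length $(r/\epsilon)^{O(r\log r)}$. A second has $r^2\,\mathrm{polylog}(r/\epsilon)/\epsilon$ states and needs intervals of length quasi-polynomial in $r/\epsilon$. For fixed $r$ the order $1/\epsilon$ is optimal, since it is necessary even in stationary environments. The optimal dependence on $r$ is left open.**

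***Index Terms*—ε-optimality, finite memory, learning automata, nonstationary environment.**

## I. Introduction

The study of finite automata that learn from rewards and penalties goes back to Tsetlin [1], and the classical theory is collected in [2]. At each step such an automaton picks one of $r$ actions and sees the response to that action only. It is a *fixed structure stochastic automaton* (FSSA) if its rules do not depend on time, so that its state is its whole memory.

Economides and Kehagias [3] introduced STAR, an FSSA made of $r$ stacks of depth $D$ joined at a neutral state. Their Theorem 1 shows that, with a suitable probabilistic penalty and large $D$, STAR is ε-optimal in every stationary environment. They treat nonstationary environments by simulation. The theorem does not extend to these: for each $D$ there is a periodic environment in which the excess cost of STAR is at least $1/5-o(1)$ (Section V).

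Several other lines of work bear on the problem. Optimal automata for two actions and two known stationary hypotheses were found by Cover and Hellman [4], and Markov switching environments are analyzed in [6]. Arbitrary environments can be handled with unrestricted memory [7]. Lehrer and Solan [8] showed that finite automata can have almost no regret in repeated games. For the prediction of individual binary sequences, randomized $N$-state machines attain regret of order $1/N$ [9].

For many actions, the closest results concern online learning in small space. Following Peng and Zhang [10], Peng and Rubinstein [11] obtained near-optimal regret over $T$ steps with $\mathrm{polylog}(rT)$ bits, against an oblivious adversary and with full feedback. Braverman *et al.* [12] and Brukhim *et al.* [13] obtained sublinear regret with polylogarithmic memory and bandit feedback. These algorithms reach accuracy ε in polynomial time. However, they keep track of time, and their memory bounds correspond to a number of states quasi-polynomial in $r/\epsilon$.

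In this paper we remove stationarity from the theorem of [3] and determine the order in ε of the number of states required. For each fixed $r$ it is $\Theta(1/\epsilon)$, and the interval length needed is polynomial in $1/\epsilon$. In bits, the memory is $\log_2(1/\epsilon)+O(\log r)$. We know of no earlier construction of order $1/\epsilon$ for $r\ge3$. No construction that also works against an environment observing the state can have this order, because $(4\epsilon)^{1-r}$ states are then necessary.

Our automata use a single stack, which compares an incumbent action with a challenger. An automaton of this kind can be misled by fluctuations at its own speed. But whatever misleads it yields a profit to all faster copies, which can follow the fluctuations. We therefore choose the speed at random, with geometric weights under which the losses and profits cancel.

Several ingredients are borrowed. The stack is a randomized form of Page's cumulative sum chart [14], and our first replacement rule is a sampled form of Smith's dynamics [15]. The ladders of the Appendix are Morris counters [16] with evictions. Protecting long-lived actions and falling back on faster learners are ideas found in [10], [11]. Random time scales are used for prediction in [17], [18], and for bandits in [13].

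Section II fixes the model. Section III treats automata with one speed. Section IV combines them and proves the main theorem. Section V contains the comparison with STAR and the lower bounds, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. Fundamentals

*Environment.* There are $r\ge2$ actions. An oblivious environment is an array $c_i(n)\in[0,1]$, for $1\le i\le r$ and $n\ge1$, fixed in advance. Action $i$ at time $n$ is penalized with probability $c_i(n)$, independently of the past. Random arrays that are independent of the automaton are covered by conditioning.

*Automaton.* As in [3], an FSSA has a finite state set and two time-invariant random rules. One draws the action from the state. The other draws the next state from the state, the action and the response. We let coins tossed within a step affect both the action and the next state. This fits the definition, since the second rule can redraw the coins from their conditional law given the action.

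*Optimality.* Let $M(n)$ be the probability of a penalty at time $n$. For a sequence $\varphi$ and an interval $I$ of times, write $\varphi(I)=\sum_{n\in I}\varphi(n)$, and put $c^*(I)=\min_i c_i(I)$. An FSSA is *uniformly ε-optimal with response time $T$* if

$$M(I)\le c^*(I)+\epsilon|I| \tag{1}$$

for every oblivious environment, every initial state and every interval with $|I|\ge T$. In particular, it tracks the currently best action to within ε when the environment is constant on stretches of length at least $T$.

*Competitiveness.* The *$\Lambda$-blocks* are the intervals $\{(i-1)\Lambda+1,\dots,i\Lambda\}$. They occur only in the analysis. For $n$ in a $\Lambda$-block $B$, let

$$\xi_j(n)=\big(c_j(B)-c^*(B)\big)/\Lambda\ge0 .$$

An automaton with a designated, possibly random, initial state is *$(C,\eta,W)$-competitive at scale $\Lambda$* if

$$M(I)\le c_b(I)+C\,\xi_b(I)+\eta|I|+W\Lambda \tag{2}$$

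for every environment, every starting time, every later interval $I$ and every action $b$.

*Clocks.* A *clock of rate $\rho$* rings at each step independently with probability $\rho$, and so needs no memory. An *epoch* is a run of steps ending with a ring, and $\tau(n)$ is the first step of the epoch containing $n$. The epochs cut an interval $I$ into *pieces*. The expected number of pieces after the first is at most $\rho|I|$, and the first has expected length at most $1/\rho$. If each $Y(n)$ is bounded and independent of whether the clock rings at $n$, then

$$E\sum_{n\in I,\ \text{ring at }n}Y(n)=\rho\,E\,Y(I). \tag{3}$$

All constants in $O(\cdot)$ are absolute.

## III. Automata With One Speed

Fix an accuracy $0<a\le1/2$ and a scale $\Lambda$, and set

$$D=\lceil \ln(r+1)/a\rceil,\qquad \gamma=a/(r\Lambda).$$

### A. The Stack

Let $j$ be the *incumbent* and $k$ the *challenger*, where $k=j$ is allowed. Put $\Delta_{jk}(n)=c_j(n)-c_k(n)$.

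A *probe* plays the incumbent or the challenger, each with probability $1/2$. If the incumbent is played and penalized, or the challenger is played and rewarded, the outcome is *up* with probability $1-a$ and void otherwise. In the remaining cases the outcome is *down*. The probabilities of up and down are

$$u(n)=(1-a)\frac{1+\Delta_{jk}(n)}2,\qquad v(n)=\frac{1-\Delta_{jk}(n)}2 . \tag{4}$$

The stack has a depth $d\in\{0,\dots,D-1\}$, and there are two kinds of steps.

1) In an *ordinary step*, a probe is made with probability $\gamma$. Up adds one to $d$ and down subtracts one, unless this would leave the range. If no probe is made, $j$ is played.
2) In a *test*, a probe is made. The test *signals* if $d=D-1$ and the outcome is up.

Start the stack at depth $0$ at time $\tau$ and run ordinary steps. Let $X_n$ be the depth at the beginning of step $n$. A test at time $n$ would signal with probability

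$$f_{jk}(\tau,n)=u(n)\Pr[X_n=D-1].$$

*Lemma 1:* There is a function $h$ from depths to $[0,1]$, depending only on $a$ and $r$, with the following property. Put $H_{jk}(\tau,n)=E\,h(X_n)$. For every interval $I\subset[\tau,\infty)$,

$$\sum_{n\in I}f_{jk}\ge\Delta_{jk}(I)-a|I|-D/\gamma, \tag{5}$$

$$\sum_{n\in I}f_{jk}\le\sum_{n\in I}H_{jk}\Delta_{jk}+a|I|/r+D/\gamma, \tag{6}$$

$$\sum_{n\in I}H_{jk}\Delta_{jk}\le\xi_j(I)+a|I|/r+2D/\gamma . \tag{7}$$

The proof is in Appendix A.

### B. Uniform Challengers

The automaton $S(\Lambda)$ has the $r^2D$ states $(j,k,d)$ and a clock of rate $\rho=a\gamma/(rD)$. It starts with $j=1$, $k$ uniform and $d=0$.

1) If the clock does not ring, it makes an ordinary step.
2) If the clock rings, it makes a test. On a signal, the challenger becomes the incumbent. In either case a new uniform challenger is drawn and $d$ is set to $0$.

Let $J(n)$ be the incumbent at time $n$, and define

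$$Q_j(I)=E\sum_{n\in I}\sum_{k=1}^rH_{jk}(\tau(n),n)\,\Delta_{jk}(n).$$

*Lemma 2:* For every interval $I$ after the start and all actions $b,j$,

$$E\sum_{n\in I}c_{J(n)}(n)\le c_b(I)+Q_b(I)+O(a|I|+r/\rho), \tag{8}$$

$$c_j(I)-c^*(I)\le Q_j(I)+O(a|I|+r/\rho), \tag{9}$$

$$Q_j(I)\le r\,\xi_j(I)+O(a|I|+r/\rho). \tag{10}$$

Consequently, $S(\Lambda)$ is $(r,\,O(a),\,O(r^3D/a^2))$-competitive at scale $\Lambda$.

*Proof:* The challenger at time $n$ is uniform and independent of $(J(n),\tau(n))$. Evaluating each $f$ at $(\tau(n),n)$, we have

$$\Pr[J(n+1)=b]-\Pr[J(n)=b]=\frac\rho r\,E\Big[f_{J(n)b}-\mathbf 1\{J(n)=b\}\sum_kf_{bk}\Big]. \tag{11}$$

Summation over $I$ gives

$$E\sum_{n\in I}f_{J(n)b}\le E\sum_{n\in I}\sum_kf_{bk}+r/\rho .$$

On each piece of $I$, both $J$ and $\tau$ are constant, so Lemma 1 applies there. In each use below, the terms $D/\gamma$ contribute $O((\rho|I|+1)rD/\gamma)=O(a|I|+r/\rho)$ in expectation.

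Applying (5) on the left and (6) on the right gives (8). For (9), let $b$ be best on $I$, apply (5) to the pair $(j,b)$, bound $f_{jb}$ by $\sum_kf_{jk}$, and apply (6). Summing (7) over $k$ gives (10).

The action differs from the incumbent with probability at most $\gamma+\rho\le a$, and $r/\rho=r^3D\Lambda/a^2$. Hence (8) and (10) imply (2). ■

### C. Selected Challengers

We now reduce the ratio $r$ to a polylogarithm. In this subsection $a=2^{-\nu}$ for an integer $\nu\ge1$, and $Z=\lceil\log_2r\rceil+1$.

A *selector* is a finite time-invariant machine with a designated random initial state. In round $t=1,2,\dots$ its state names an index $i_t\in\{1,\dots,r\}$. It then receives a bit of mean $x_{i_t}(t)$ and updates its state. The array $x_i(t)\in[0,1]$ is arbitrary but fixed in advance.

*Lemma 3:* Put $W_1=(40rZ/a)^{4\nu}$ and $W_2=4r\nu(2r\nu/a)^\nu$.

i) There is a *gain selector* with $O(r\nu^2Z)$ states such that, for all $T$ and $b$,

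$$32\nu Z\;E\sum_{t\le T}x_{i_t}(t)\ge\sum_{t\le T}x_b(t)-2aT-W_1 . \tag{12}$$

ii) There is a *loss selector* with $O(r\nu Z)$ states such that, for every interval $\mathcal T$ of rounds and every $b$,

$$E\sum_{t\in\mathcal T}x_{i_t}(t)\le2\nu Z\,x_b(\mathcal T)+2a|\mathcal T|+W_2 . \tag{13}$$

The proof is in Appendices B–D.

A *search* for the incumbent $j$ runs the gain selector with a clock of rate $\rho_1=a\gamma/D$, one round per epoch. In each epoch the named index is the challenger, and the stack starts empty. The ring step is a test, whose signal is the selector's bit. The other steps are ordinary.

The automaton $S'(\Lambda)$ runs the loss selector with a second clock, of rate $\rho_2=a\rho_1/W_1$, again one round per epoch. In each epoch the named index is the incumbent, and a fresh search is run for it. When the second clock rings, the step of the search is replaced by a test of its current stack. The signal of this test is the loss selector's bit.

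*Lemma 4:* Let $C=64\nu^2Z^2$. Then $S'(\Lambda)$ has $O(r^2\nu^3Z^2D)$ states and is $(C,\,O(Ca),\,O(CW_1W_2rD/a^3))$-competitive at scale $\Lambda$.

*Proof:* A state consists of the two selector states and the depth, which gives the count.

Let $F_j(\tau,n)$ be the probability that a test at time $n$ would signal in a search for $j$ started at $\tau$. Condition on the rings of the first clock, with round $t$ running from time $\tau_t$ to time $n_t$. The gain selector then faces the fixed array $x_k(t)=f_{jk}(\tau_t,n_t)$. Apply (12), take expectations using (3), and apply (5) on each piece. For an interval $I$ that begins at $\tau$, this gives

$$32\nu Z\sum_{n\in I}F_j(\tau,n)\ge\Delta_{jb}(I)-O(a|I|+W_1/\rho_1). \tag{14}$$

For any $I\subset[\tau,\infty)$, apply (6) and (7) on each piece, whatever its challenger. This gives

$$\sum_{n\in I}F_j(\tau,n)\le\xi_j(I)+O(a|I|+W_1/\rho_1). \tag{15}$$

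Now let $\tau(n)$, $\tau_t$ and $n_t$ refer to the second clock. Given its rings, the loss selector faces the fixed array $x_j(t)=F_j(\tau_t,n_t)$. By (13) and (3), for any interval $I$ after the start,

$$E\sum_{n\in I}F_{J(n)}(\tau(n),n)\le2\nu Z\,E\sum_{n\in I}F_b(\tau(n),n)+2a|I|+W_2/\rho_2 .$$

On the right, apply (15) to every piece. On the left, apply (14) to every piece except the first. On the first piece use $F\ge0$ and $\Delta\le1$. Since $\rho_2W_1/\rho_1=a$, we obtain

$$E\sum_{n\in I}\Delta_{J(n)b}(n)\le C\,\xi_b(I)+O(Ca|I|+CW_2/\rho_2).$$

The action differs from the incumbent with probability $O(a)$, and $1/\rho_2=W_1rD\Lambda/a^3$. This proves (2). ■

## IV. Automata With Many Speeds

### A. Mixing the Speeds

Given $C,\eta,W$ and positive integers $L_0,m$, define

$$\theta=\frac C{C+1},\qquad w_0=\theta^m,\qquad w_\ell=\frac{\theta^{m-\ell}}{C+1},\qquad L_\ell=L_0\lceil W/\eta\rceil^\ell\qquad(1\le\ell\le m).$$

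The weights sum to one. Let $A_0,\dots,A_m$ be automata with designated initial states, and let $M_\ell$ denote their penalty probabilities when they are started at a common time. For an $L_m$-block $\mathcal B$ after that time, let $U_\ell$ be the sum of $c^*(B)$ over the $L_\ell$-blocks $B\subset\mathcal B$. Thus $U_m=c^*(\mathcal B)$.

Suppose that each $A_\ell$ with $\ell\ge1$ is $(C,\eta,W)$-competitive at scale $L_{\ell-1}$. Apply (2) on each $L_\ell$-block, taking for $b$ the best action of that block. The terms $\xi_b$ add up to $U_\ell-U_{\ell-1}$, so

$$M_\ell(\mathcal B)\le(C+1)U_\ell-C\,U_{\ell-1}+2\eta|\mathcal B| . \tag{16}$$

After multiplication by $w_\ell$, the first two terms become $\theta^{m-\ell}U_\ell-\theta^{m-\ell+1}U_{\ell-1}$. The sum therefore telescopes:

$$\sum_{\ell=0}^mw_\ell M_\ell(\mathcal B)\le c^*(\mathcal B)+\theta^m\big(M_0(\mathcal B)-U_0\big)+2\eta|\mathcal B| . \tag{17}$$

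The *mixture* of $A_0,\dots,A_m$ has the disjoint union of their state sets and one further clock, of rate $\sigma=\epsilon/(4L_m)$. After each step at which this clock rings, it draws $\ell$ with probability $w_\ell$ and starts $A_\ell$ afresh. The numbers of states add, because only one $A_\ell$ runs at a time.

*Lemma 5:* Suppose that the left side of (17) is at most $c^*(\mathcal B)+\epsilon|\mathcal B|/4$, for every environment, starting time and later $L_m$-block $\mathcal B$. Then the mixture is uniformly ε-optimal with response time $16L_m/\epsilon^2$.

*Proof:* Condition on the rings of the new clock. Bound the cost of the first piece of $I$ by its length. Each later piece is run by a fresh $A_\ell$, drawn with probability $w_\ell$. At most $2L_m$ of its steps lie outside the $L_m$-blocks that it contains.

The values $c^*(\mathcal B)$ of disjoint blocks in $I$ sum to at most $c^*(I)$. Hence

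$$M(I)\le c^*(I)+\epsilon|I|/4+2L_m\sigma|I|+1/\sigma=c^*(I)+3\epsilon|I|/4+4L_m/\epsilon .$$

This gives (1) when $|I|\ge16L_m/\epsilon^2$. ■

### B. Paying for the Fastest Speed

The term $\theta^m(M_0-U_0)$ in (17) can be made small by taking $m$ of order $C\log(1/\epsilon)$. We now cancel it instead, which makes $m$ independent of ε.

Let $A_0=S(1)$, with clock rate $\rho_0$, and put $L_0=\lceil r/(a\rho_0)\rceil$. On an $L_0$-block $B$, the error terms of Lemma 2 for $S(1)$ are $O(a|B|)$.

Let $g_j(B)$ be the value of $Q_j(B)$ when $S(1)$ starts at the first step of $B$. An earlier start affects only the first piece, so it changes $Q_j(B)$ by at most $r/\rho_0\le a|B|$. Put

$$\Gamma(B)=\max\{0,\ \min_jg_j(B)\}.$$

Use (8) and (9) with an action that minimizes $g_j(B)$. This gives

$$M_0(B)-c^*(B)\le2\Gamma(B)+O(a|B|). \tag{18}$$

By (9), every $g_j(B)$ is at least $-O(a|B|)$. Hence every $g_j(B)$ is at least $\Gamma(B)-O(a|B|)$.

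The quantity $\Gamma(B)$ can also be turned into a saving. The *harvester* for $j$ is $S(1)$ with the incumbent frozen at $j$ and with one change. In an ordinary step without a probe, it plays the challenger with probability $h(d)$, and $j$ otherwise. Since the challenger is uniform, its expected penalty on $B$ is at most

$$c_j(B)-g_j(B)/r+O(a|B|)\le c_j(B)-\Gamma(B)/r+O(a|B|).$$

For $\Lambda\ge L_0$, let $S^+(\Lambda)$ be $S(\Lambda)$ with a fair coin tossed at the start of each epoch. On heads, the epoch proceeds as before. On tails, it is spent running a fresh harvester for the incumbent, and the incumbent is kept at the ring. This automaton has $2r^2D$ states. The right side of (11) is halved, so (8) and (10) remain valid.

The clock of $S^+(\Lambda)$ rings during $B$ with probability at most $\rho L_0\le a$. So $B$ is a ring-free part of a harvesting epoch with probability at least $1/4$. Therefore $S^+(\Lambda)$ satisfies

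$$M(B)\le E\sum_{n\in B}c_{J(n)}(n)-\frac{\Gamma(B)}{4r}+O(a|B|). \tag{19}$$

### C. Optimality

*Theorem 1:* Let $r\ge2$ and $0<\epsilon\le1/2$, and put $\lambda=\ln(r/\epsilon)$.

i) There is a uniformly ε-optimal FSSA with $O(r^3\log^2r/\epsilon)$ states and response time $(r/\epsilon)^{O(r\log r)}$.

ii) There is a uniformly ε-optimal FSSA with $O(r^2\lambda^{15}/\epsilon)$ states and response time $\exp(O(\lambda^7))$.

*Proof:* i) Take $C=r$, $\eta=\Theta(a)$ and $W=O(r^3D/a^2)$, as in Lemma 2. Take $A_0$ and $L_0$ as in Section IV-B, and let

$$m=\lceil(r+1)\ln(8r(r+1))\rceil .$$

Let $A_\ell=S(L_{\ell-1})$ for $1\le\ell<m$, and $A_m=S^+(L_{m-1})$. Write $\Gamma\ge0$ for the sum of $\Gamma(B)$ over the $L_0$-blocks in $\mathcal B$.

By (19), (8) and (10), inequality (16) holds for $A_m$ with the additional term $-\Gamma/(4r)+O(a|\mathcal B|)$. By (18), $M_0(\mathcal B)-U_0\le2\Gamma+O(a|\mathcal B|)$. Since $w_m=1/(r+1)$, (17) becomes

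$$\sum_\ell w_\ell M_\ell(\mathcal B)\le c^*(\mathcal B)+\Big(2\theta^m-\frac1{4r(r+1)}\Big)\Gamma+O(a|\mathcal B|).$$

The bracket is nonpositive by the choice of $m$. Lemma 5 therefore applies when $a$ is a sufficiently small constant multiple of ε.

The mixture has $(m+2)r^2D=O(r^3\log^2r/\epsilon)$ states. Both $L_0$ and $W/\eta$ are polynomial in $r/\epsilon$, so $L_m=(r/\epsilon)^{O(m)}$.

ii) Let $\nu$ be the least positive integer with $\nu^2Z^22^{-\nu}\le c_0\epsilon$, and put $a=2^{-\nu}$. Here $c_0$ is an absolute constant, small enough that Lemma 4 holds with $\eta=\epsilon/16$. Then

$$\nu,Z=O(\lambda),\qquad C=O(\lambda^4),\qquad D=O(\lambda^5/\epsilon),\qquad \ln W=O(\lambda^2).$$

Take $L_0=1$ and $m=\lceil(C+1)\ln(8/\epsilon)\rceil=O(\lambda^5)$. Let $A_0$ be any one-state automaton, and let $A_\ell=S'(L_{\ell-1})$ for $\ell\ge1$. As $\theta^m\le\epsilon/8$, (17) gives the hypothesis of Lemma 5.

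The number of states is $O(mr^2\nu^3Z^2D)=O(r^2\lambda^{15}/\epsilon)$, and $\ln L_m=O(m\lambda^2)=O(\lambda^7)$. ■

In a stationary environment $M(n)$ converges, because the mixture regenerates at each ring of its slowest clock. By (1) the limit is at most $\min_ic_i+\epsilon$. These automata thus also have the optimality property proved for STAR in [3].

## V. Comparisons and Lower Bounds

Consider first STAR with two actions, depth $D$ and deterministic reward. A penalty moves it toward the neutral state with probability $1-\delta$, for any $0\le\delta<1$. Let $c_2(n)=3/10$ for all $n$. Let $c_1(n)=1$ on the first $D$ steps of each period of length $10D$, and $c_1(n)=0$ otherwise. Action 1 has average cost $1/10$.

Each run of $D$ penalties empties branch 1 with probability at least $(1-\delta)^D$. A visit to that branch therefore has mean length at most $20D(1-\delta)^{-D}$.

Branch 2 is a birth–death chain with downward probability $\hat c=3(1-\delta)/10$. A visit to it has mean length at least $((1-\hat c)/\hat c)^D\ge2^D(1-\delta)^{-D}$, and each step in the neutral state begins such a visit with probability at least $1/3$.

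The long-run fraction of time outside branch 2 is thus $O(D2^{-D})$. The excess cost of STAR is at least $1/5-O(D2^{-D})$.

The next theorem calibrates Theorem 1. Its arguments are of known types: part i) follows Hellman and Cover [5], and part ii) is a counting argument in the spirit of [10].

*Theorem 2:* Let $0<\epsilon\le1/8$, and let an FSSA have $N$ states.

i) If its long-run average cost is at most $\min_ic_i+\epsilon$ in every stationary environment, then $N>1/(16\epsilon)$.

ii) Suppose the penalty probabilities at time $n$ may depend on the state at time $n$. If $N<(4\epsilon)^{1-r}$, some such environment makes $M(I)>\min_iE\,c_i(I)+\epsilon|I|$ on every interval $I$.

*Proof:* i) In environment $b\in\{1,2\}$, action $b$ has penalty probability $1/2-2\epsilon$ and every other action has $1/2+2\epsilon$. The long-run frequency of action 1 must be at least $3/4$ in the first environment and at most $1/4$ in the second. Corresponding transition probabilities differ by a factor of at most $\mu=(1+4\epsilon)/(1-4\epsilon)$.

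Add to each step a return to the initial state with probability $\omega$. This makes both chains irreducible on the same set of reachable states. By the Markov chain tree theorem [19], the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its at most $N-1$ transition probabilities. So the two stationary laws differ by a factor of at most $\mu^{2(N-1)}$.

As $\omega\to0$, these laws tend to the long-run state frequencies. Hence $\mu^{2(N-1)}\ge3$. By convexity, $\ln\mu\le8\epsilon\ln3$, which gives $N-1\ge1/(16\epsilon)$.

ii) Let $\Sigma$ be the simplex of action distributions, and let $G_\phi\in\Sigma$ be the distribution used in state $\phi$. The points within total variation distance ε of $G_\phi$ lie in $G_\phi+\epsilon(\Sigma-\Sigma)$. By the Rogers–Shephard inequality [20], this set has volume at most $\binom{2r-2}{r-1}\epsilon^{r-1}\mathrm{vol}\,\Sigma\le(4\epsilon)^{r-1}\mathrm{vol}\,\Sigma$.

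Some $q\in\Sigma$ is therefore at distance greater than ε from every $G_\phi$. In state $\phi$, let $c_i=1$ if $G_\phi(i)>q_i$, and $c_i=0$ otherwise. At every step the automaton's expected penalty exceeds $\sum_iq_ic_i$ by more than ε. ■

## VI. Conclusions

For a fixed number of actions, $\Theta(1/\epsilon)$ states are necessary and sufficient for ε-optimality in all oblivious environments. This is the order already required in stationary ones. For $r\ge3$ it cannot be attained against an environment that sees the state.

Two questions remain. We have not determined the best joint dependence on $r$ and ε. Also, our response times are polynomial in $1/\epsilon$ only for fixed $r$, with a large exponent, so the constructions are not yet practical. We do not know whether $\mathrm{poly}(r)/\epsilon$ states are compatible with a response time polynomial in both $r$ and $1/\epsilon$.

## Appendix: Proofs of Lemmas 1 and 3

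### A. The Stack Inequalities

We drop the subscripts $j,k$. From the definition of an ordinary step,

$$EX_{n+1}-EX_n=\gamma\big(u-f-v\Pr[X_n>0]\big)\ge\gamma(u-v-f).$$

By (4), $u-v\ge\Delta-a$. Summing over $I$ gives (5).

For (6), put $q=1-a$ and

$$s_d=\frac{q^{-d}-1}{q^{-D}-1}\quad(0\le d\le D),\qquad\psi(d)=s_1+\dots+s_d,\qquad h(d)=\frac{qs_{d+1}+s_d}2 .$$

Then $0\le\psi\le D$ and $0\le h\le1$. Since $s_0=0$ and $s_D=1$,

$$E\psi(X_{n+1})-E\psi(X_n)=\gamma\,E[us_{X_n+1}-vs_{X_n}]-\gamma f .$$

Moreover,

$$us_{d+1}-vs_d=h(d)\Delta+\frac{qs_{d+1}-s_d}2,\qquad qs_{d+1}-s_d=\frac a{q^{-D}-1}\le\frac ar,$$

because $q^{-D}\ge e^{aD}\ge r+1$. Summing over $I$ gives (6).

For (7), note that $H$ changes by at most $\gamma$ per step. On a $\Lambda$-block $B\subset I$ with first step $n_0$,

$$\sum_{n\in B}H\Delta\le H(\tau,n_0)\,\Delta(B)+\gamma\Lambda^2\le\xi_j(B)+a\Lambda/r .$$

At most $2\Lambda\le2D/\gamma$ steps of $I$ lie outside such blocks. ■

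### B. Ladders

Consider a Markov chain whose states include *rungs* $(i,z)$, for $1\le i\le r$ and $0\le z<Z$. The rungs form the *ladder*. Some of the other states are called *idle*. The chain starts off the ladder, and round $t$ obeys the following rules.

1) From an idle state it enters $(i,0)$ with probability $g_i(t)/r$. There is no other entrance to the ladder.
2) From $(i,z)$ it climbs to $(i,z+1)$ with probability $2^{-z}g_i(t)$, provided $z<Z-1$. It leaves the ladder with probability $2^{-z}l_i(t)+\zeta$. Otherwise it stays.

Here $g_i,l_i,\zeta\ge0$ and $g_i+l_i+\zeta\le1$. Let $\pi_0(t)$ be the probability of being idle, and $\pi_i(t)$ that of being on a rung with index $i$. We claim that, for every interval $\mathcal T$ and every $b$,

$$\sum_{t\in\mathcal T}\pi_0\,g_b\le Z\,l_b(\mathcal T)+r\zeta|\mathcal T|+r, \tag{20}$$

$$\sum_{t\in\mathcal T}\sum_{i=1}^r\pi_i\,l_i\le\sum_{t\in\mathcal T}\sum_{i=1}^r(\pi_i+\pi_0/r)\,g_i+2r . \tag{21}$$

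Let $p_z(t)$ be the probability of rung $(b,z)$. Then $p_z(t)\le2^z/r$ for all $t$. For $z=Z-1$ this is trivial. For smaller $z$ it follows by induction on $t$, since the inflow is at most $g_b/r$ and so

$$p_z(t+1)\le(1-2^{-z}g_b)\,p_z(t)+g_b/r\le2^z/r .$$

It follows that $\pi_b(t+1)-\pi_b(t)\ge\pi_0g_b/r-Zl_b/r-\zeta$. Summation gives (20).

For (21), take the potential equal to $2^z$ on $(i,z)$ and to $0$ off the ladder. It lies in $[0,2r]$. Its expected increment is at most $\sum_i(\pi_i+\pi_0/r)g_i-\sum_i\pi_il_i$, and summation gives (21).

### C. The Gain Selector

Let $R=40rZ/a$. At the start, draw $p\in\{1,\dots,2\nu\}$ and $q\in\{1,\dots,\nu\}$ uniformly and independently, and keep them. Starting idle, run one ladder with

$$g_i(t)=R^{1-2p}x_i(t),\qquad l_i(t)=R^{1-2p}y,\qquad y=\frac{2^{-q}}{4Z},\qquad\zeta=0 .$$

On rung $(i,z)$ the selector names $i$. Off the ladder it is idle and names a fresh uniform index. Entering and climbing are triggered by a bit equal to $1$, together with an independent coin. There are $O(r\nu^2Z)$ states.

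Fix $p$ and an $R^{2p}$-block $B$ of rounds, and write $\langle\cdot\rangle$ for the average over $B$. Let $\bar v=\langle x_b\rangle$. Let $\bar x(t)$ be the average of $x_b$ over the $R^{2p-2}$-block containing $t$, and put

$$\mathcal H=\langle\bar x\ln\bar x\rangle-\bar v\ln\bar v\ge0 .$$

Suppose that $\bar v\ge a$, and consider a $q$ with $2^{-q}\le\bar v\le2^{1-q}$. Let $G=\langle E\,x_{i_t}(t)\rangle$ for this pair $(p,q)$. Then (20) and (21) give

$$\langle\pi_0x_b\rangle\le\bar v/4+r/R,\qquad y\,\langle1-\pi_0\rangle\le G+2r/R .$$

On each $R^{2p-2}$-block, $\pi_0$ varies by at most $1/R$. Hence

$$\langle\pi_0x_b\rangle\ge\langle\pi_0\bar x\rangle-1/R\ge\bar v\langle\pi_0\rangle-\langle(\bar v-\bar x)^+\rangle-1/R .$$

Apply Pinsker's inequality to the distribution on $B$ proportional to $\bar x$ and the uniform distribution. This gives

$$\langle(\bar v-\bar x)^+\rangle\le\bar v\sqrt{\mathcal H/(2\bar v)}\le\bar v/4+\mathcal H/2 .$$

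Combining these bounds with $8Zy\ge\bar v$, we get

$$8ZG\ge\bar v\langle1-\pi_0\rangle-\frac{16rZ}R\ge\frac{\bar v-\mathcal H}2-\frac{r+1+16rZ}R\ge\frac{\bar v-\mathcal H-a}2 .$$

The other values of $q$ contribute nonnegative gain. Averaged over $q$, the mean gain on $B$ is therefore at least $(\bar v-\mathcal H-a)/(16\nu Z)$. This bound is trivially true when $\bar v<a$.

Now take an $R^{4\nu}$-block on which $x_b$ has average $V\ge a$. Average $\mathcal H$ over its $R^{2p}$-blocks and sum over $p$. The sum telescopes, and it is at most $V\ln(1/V)\le\nu V$ because $x_b\ln x_b\le0$.

Since $p$ is uniform on $2\nu$ values, the mean gain on this block is at least $(V-2a)/(32\nu Z)$. Again this is trivial when $V<a$. Summing over these blocks and discarding the last incomplete one proves (12). ■

### D. The Loss Selector

Let $\kappa=a/(2r\nu)$. The selector starts in a single state of *grade* $0$, which names index $1$. For each grade $q=1,\dots,\nu$ it has a ladder whose rung $(i,z)$ names $i$, with

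$$g_i(t)=\kappa^q2^{-q},\qquad l_i(t)=\kappa^qx_i(t).$$

The idle states for ladder $q$ are all states of lower grade. Ladder $q$ is left in one of two ways. The first is an eviction to grade $0$, which has probability $2^{-z}l_i(t)$ and is triggered by a bit equal to $1$. The second is an entrance into a ladder of higher grade, so that

$$\zeta=\sum_{q'>q}\kappa^{q'}2^{-q'}\le\kappa^{q+1}.$$

All these moves are mutually exclusive, and their total probability is at most $3\kappa<1$.

Let $P_q$ be the expected number of rounds of $\mathcal T$ spent in grades below $q$. Thus $P_{\nu+1}=|\mathcal T|$. Dividing (20) by $\kappa^q$ gives

$$2^{-q}P_q\le Z\,x_b(\mathcal T)+r\kappa|\mathcal T|+r\kappa^{-\nu}\qquad(1\le q\le\nu).$$

By (21), the expected loss incurred in grade $q\ge1$ is at most $2^{-q}P_{q+1}+2r\kappa^{-\nu}$. In grade $0$ it is at most $P_1$. The total expected loss is thus at most

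$$a|\mathcal T|+2\sum_{q=1}^\nu2^{-q}P_q+2r\nu\kappa^{-\nu}\le2\nu Z\,x_b(\mathcal T)+2a|\mathcal T|+4r\nu\kappa^{-\nu},$$

which is (13). ■
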